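# The Exact Detection Boundary for Sparse Low-Rank Changes in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a change point in $T$ independent networks on $n$ nodes with edge probabilities at most $\rho$, when the change involves $s$ unknown nodes and has rank $r$. For bounded rank, Fan, Liu, Lv and Sun (2025) gave lower and upper bounds on the detection boundary. These differ by up to a logarithmic factor for most $s$, and by a polynomial factor for $s$ just below $\sqrt n$. We show that the boundary is of order $\rho s\log(en/s)$ whenever a change of that size is possible. For sparse networks and sparse changes we find the constant: under mild conditions the boundary is $(2+o(1))\rho s\log(n/s)$. We also determine the rate for arbitrary rank and for change points near the ends of the sequence, under a condition on the time span. One test attains all these bounds. It has finite-sample level, needs no spectral assumption, and does not use $\rho$, $s$ or $r$. A reduction from planted clique indicates that no polynomial-time test can do the same.

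## 1 Introduction

Networks that are recorded repeatedly, such as collaboration, communication and brain networks, often change only within a small group of nodes. We model such data by adjacency matrices $X^{(1)},\dots,X^{(T)}$ on $n$ nodes. Their entries $x^{(t)}_\omega$, indexed by $\omega\in\Omega=\{(i,j):1\le i<j\le n\}$, are independent Bernoulli variables with means at most $\rho$. We ask whether the mean matrix stays constant or jumps from $\Theta_1$ to $\Theta_2$ after an unknown time $\tau$. The jump $\Delta=\Theta_1-\Theta_2$ involves at most $s$ nodes and has rank at most $r$. Its signal strength is $T^{-1}\tau(T-\tau)\sum_{i<j}\Delta_{ij}^2$.

For changes spread over the whole network, Ghoshdastidar et al. (2020) studied two-sample testing, Enikeeva and Klopp (2021) studied change-point testing, and Wang, Yu and Rinaldo (2021) studied localization. The closest work to ours is Fan, Liu, Lv and Sun (2025), cited below as FLLS, which introduced the sparse low-rank problem. For bounded rank and $\tau/T$ bounded away from $0$ and $1$, they proved that the signal strength must be at least of order
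$$
\rho s\quad\text{if } s\ge\sqrt n,\qquad\qquad \rho\,\{s\log(cn/s^2)\vee1\}\quad\text{if } s<\sqrt n, \tag{1}
$$
where $c$ is a small constant. They gave an upper bound of order $\rho s\log(en)$ under conditions on the eigenvalues and eigenvectors, and left the range $\sqrt{cn}\le s<\sqrt n$ open. As we show in Section 4, their eigenvector condition also excludes every change with $s=o(n)$.

More is known for a single matrix in Gaussian noise. Butucea and Ingster (2013) found sharp boundaries for a submatrix with elevated mean and for a submatrix with arbitrary signs. Knight and Chhor (2026) obtained nonasymptotic rates for elevated submatrices of any shape, and Oren-Loberman et al. (2026) treated finite families of templates. The quantity $s\log(en/s)$ governs the detection of a sparse covariance spike (Cai, Ma and Wu, 2015). Barbier and Macris (2019) found the exact threshold for estimating a sparse rank-one matrix. The estimation rate for sparse rank-$r$ matrices is $rs+s\log(en/s)$ (Yang, Ma and Buja, 2016). These works do not give the testing rate as a joint function of $s$ and $r$. They also do not face an unknown inhomogeneous baseline, or counts so small that most edges are never observed.

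This paper makes three contributions. First, we determine the minimax rate. When $\tau/T$ is bounded away from $0$ and $1$ and the time span is long enough, it is
$$
\rho\Big[s\log(en/s)+\min\big\{rs,\ s^{3/2}\sqrt{\log(en/s)},\ n\big\}\Big].
$$
For bounded rank this improves (1) by the factor $\log(en/s)$ when $s\ge\sqrt n$, and by $\sqrt n\log n$ in the open range. Second, we construct an adaptive test that attains the rate with no condition on the spectrum, the network sparsity or the time span. Third, we find the exact constant when $r=o(\log(n/s))$, and show that the same test attains it.

Section 2 gives the minimax rate and the test, and Section 3 gives the exact constant. Section 4 examines spectral conditions and computation. Section 5 lists what remains open. All proofs are in the Supplementary Material.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute entry. The vector $\operatorname{vech}(M)\in\mathbb R^\Omega$ lists the entries of $M$ above the diagonal, and $\Omega_S$ is the set of pairs inside $S\subset[n]$. For $1\le t<T$, put $m_t=t(T-t)/T$ and $o_t=t/(T-t)$. The level $\alpha$ and power $\eta$ are fixed, with $0<\alpha<\eta<1$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(\alpha,\eta)$.

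## 2 Minimax rate of the detection boundary

### 2.1 Formulation of the problem

Throughout, $4\le s\le n$, $1\le r\le s$, $T\ge4$, $0<\rho\le1$ and $2/T\le h\le1/2$. Let $\theta^{(t)}\in[0,\rho]^\Omega$ be the mean of $x^{(t)}$. The null space $\mathcal N(\rho)$ consists of the sequences with $\theta^{(1)}=\dots=\theta^{(T)}$. The alternative space $\mathcal A(\rho,s,r,h,\epsilon)$ consists of the sequences for which there is a $\tau$ with $\lfloor hT\rfloor\le\tau\le T-\lfloor hT\rfloor$ such that:

1. $\theta^{(t)}=\theta_1$ for $t\le\tau$, and $\theta^{(t)}=\theta_2$ for $t>\tau$;
2. $\delta:=\theta_1-\theta_2$ equals $\operatorname{vech}(\Delta)$ for a symmetric matrix $\Delta$ of rank at most $r$ with at most $s$ nonzero rows;
3. $m_\tau\|\delta\|^2\ge\epsilon^2$.

Only the change is required to have low rank, and its diagonal is unrestricted. Mean matrices of rank at most $K^*$, as in FLLS, are covered by $r=2K^*\wedge s$.

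The *detection boundary* $\epsilon_*$ is the infimum of those $\epsilon$ for which some test has level $\alpha$ on $\mathcal N(\rho)$ and power at least $\eta$ at every point of $\mathcal A(\rho,s,r,h,\epsilon)$. The alternative is empty when $\epsilon^2>T\rho^2s^2/8$, so
$$
\epsilon_*^2\le T\rho^2s^2/8. \tag{2}
$$
Define
$$
\ell=\log(en/s),\qquad L=\log\{e+\log(1/h)\},\qquad \kappa=\min(r,\log s),
$$
$$
R=s\ell+L+\min\big\{rs,\ s\sqrt{s\ell+L},\ n\sqrt L\big\}. \tag{3}
$$

### 2.2 Lower bound result

**Theorem 1 (Lower bound).** *For all values of the parameters,*
$$
\epsilon_*^2\ge c\,\rho\,\min\{R,\ hT\rho s^2/\kappa\}.
$$

The second term in the minimum reflects the constraint (2). Up to a constant, it is within the factor $\kappa/h$ of that constraint.

The dependence on $r$ comes from a prior on products $UV^\top$ of sparse random sign matrices. While the signal is below a small multiple of $\rho rs$, the second moment of the likelihood ratio obeys the bound one would get from independent signs on all the changed edges (Lemma 2).

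### 2.3 Upper bound result for an adaptive test

We combine two families of statistics. Each is calibrated conditionally, so neither the baseline nor $\rho$ has to be estimated. Fix $\zeta\in(0,1/50]$. Give each set $S\subset[n]$ with $|S|\ge2$ the weight
$$
\pi_S=2^{-|S|}\binom n{|S|}^{-1}\ \text{ if } S\ne[n],\qquad \pi_{[n]}=\tfrac12 .
$$
These weights sum to at most one.

The first family exploits low rank. For $1\le t<T$ and $p=t/T$, let
$$
A_\omega=\sum_{i\le T}x^{(i)}_\omega,\qquad D_\omega=\sum_{i\le t}x^{(i)}_\omega-pA_\omega,\qquad g_p(x)=\log(1-p+pe^x)-px .
$$
For a direction $w\in\mathbb R^\Omega$, define
$$
Z(w,t)=\sup_{\lambda\ge0}\ \sum_{\omega\in\Omega}\big\{\lambda w_\omega D_\omega-A_\omega\, g_p(\lambda w_\omega)\big\}.
$$
This is a Chernoff exponent for the CUSUM $\langle w,D\rangle$ given the edge totals $A_\omega$.

The directions range over the finite sets $\mathcal W(S,r)$ of Lemma 4. They approximate every normalized rank-$r$ change on $S$ to within $\zeta$ without increasing its largest entry, which matters for Bernoulli data. For each integer $j$, let $t_j$ be the smallest $t$ with $\log o_t\in[j\zeta,(j+1)\zeta)$, if there is one.

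The second family ignores the rank. Let $y^{(i)}_\omega=x^{(i)}_\omega-x^{(T+1-i)}_\omega$. For $t\in\{1,2,4,\dots\}$ with $t\le T/4$, put
$$
a_\omega=\sum_{i\le t}y^{(i)}_\omega,\qquad b_\omega=\sum_{t<i\le2t}y^{(i)}_\omega,\qquad \bar b_\omega=\sum_{t<i\le 2t}|y^{(i)}_\omega|,
$$
$$
Q(S,t)=\frac{\sum_{\omega\in\Omega_S}a_\omega b_\omega}{\big(\sum_{\omega\in\Omega_S}a_\omega^2\,\bar b_\omega\big)^{1/2}},
$$
with $0/0=0$. Products of two independent differences were used by Ghoshdastidar et al. (2020), Wang, Yu and Rinaldo (2021) and FLLS. Our denominator makes $Q$ sub-Gaussian under every null, by the symmetry argument of Efron (1969). This allows a scan over exponentially many sets, however sparse the networks are.

The test $\psi$ rejects if
$$
Z(w,t_j)>\log\frac{2^{r'+2}(|j|+2)^2\,|\mathcal W(S,r')|}{\alpha\pi_S} \tag{4}
$$
for some $S$, $1\le r'\le|S|$, $w\in\mathcal W(S,r')$ and $j$, or if
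$$
Q(S,t)>\Big\{2\log\frac{2\log_2^2(T/t)}{\alpha\pi_S}\Big\}^{1/2} \tag{5}
$$
for some $S$ and $t$. It does not depend on $\rho$, $s$, $r$ or $h$. Location-dependent thresholds of this kind appear in Verzelen et al. (2023).

**Theorem 2 (Upper bound).** *The test $\psi$ has level $\alpha$ on $\mathcal N(1)$. There is a constant $C=C(\alpha,\eta,\zeta)$ such that $\psi$ has power at least $\eta$ on $\mathcal A(\rho,s,r,h,\epsilon)$ if either*
$$
\epsilon^2\ge C\rho R\qquad\text{or}\qquad \epsilon^2\ge\rho\,\{(2+100\zeta)\,s\ell+C(rs+L)\}.
$$

**Corollary 1 (Minimax rate).**

*(i) If $hT\rho s^2\gtrsim\kappa R$, then $\epsilon_*^2\asymp\rho R$.*

*(ii) If $r\le r_0$ and $T\le e^n$, then for all $s$, $\rho$ and $h$, with constants that also depend on $r_0$,*
$$
\epsilon_*^2\asymp\min\{\rho s\log(en/s),\ T\rho^2s^2\}.
$$

Part (ii) covers the regime of FLLS, where the rank is bounded and $T\ll n$. It shows that the boundary has no phase transition at $s=\sqrt n$.

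For fixed $h$, part (i) reads
$$
\frac{\epsilon_*^2}{\rho}\asymp
\begin{cases}
s\ell, & r\le\ell,\\
\min\{rs,\ s^{3/2}\sqrt\ell,\ n\}, & r>\ell .
\end{cases}
$$
Thus the rank has no effect until it reaches $\ell$. The boundary then grows linearly in $r$ until $r\asymp\min(\sqrt{s\ell},\,n/s)$. Beyond that point the rank constraint does not help, and the rate agrees with the two-sided Gaussian rate of Butucea and Ingster (2013, Theorem 4.3). The terms in $L$ are the analogue of the iterated logarithm found by Liu, Gao and Samworth (2021) for mean vectors.

## 3 Exact constant of the detection boundary

In this section $n\to\infty$, and the parameters $s,r,\rho,T,h$ may depend on $n$.

**Theorem 3 (Exact boundary).** *Suppose that $\rho\to0$, $s\to\infty$, $s/n\to0$, and*
$$
r=o(\log(n/s)),\qquad L=o(s\ell),\qquad \frac{T\rho s}{\log(n/s)}\to\infty .
$$
*Let $\epsilon^2=\gamma\rho s\log(n/s)$ for a fixed $\gamma>0$.*

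*(i) If $\gamma<2$, every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$ on $\mathcal A(\rho,s,r,h,\epsilon)$.*

*(ii) If $\gamma>2+100\zeta$, the worst-case power of $\psi$ tends to one.*

*Since $\zeta$ can be arbitrarily small, $\epsilon_*^2=(2+o(1))\,\rho s\log(n/s)$.*

The condition on $L$ holds automatically if $h$ is fixed or $T\le e^n$. The condition on $T$ only slightly strengthens the requirement $T\rho s\gtrsim\log(n/s)$ that the alternative be nonempty. The condition on $r$ is nearly necessary: if $r/\log(n/s)\to\infty$, then $R/(s\ell)\to\infty$, and the boundary in Corollary 1(i) is of larger order.

The constant $2$ is the one known for a single Gaussian matrix of known variance (Butucea and Ingster, 2013; Barbier and Macris, 2019). To first order, nothing is lost by not knowing the baseline, the change point or the shape of the change.

## 4 Spectral conditions and computation

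The parameter spaces in Theorem 1 of FLLS are smaller than ours. They require mean matrices with zero diagonal and rank at most $K^*$, with bounds on the eigenvalues and eigenvectors stated up to unspecified constants. These restrictions do not lower the boundary.

**Proposition 1.** *Let $K^*\ge4$ and $h$ be fixed, and let $T\rho s\gtrsim\ell$. Over the spaces of Theorem 1 of FLLS, with entries bounded by $\rho$, the squared detection boundary is of order $\rho s\log(en/s)$. Under the conditions of Theorem 3, it is $(2+o(1))\rho s\log(n/s)$.*

The upper bound of FLLS uses their Condition 2. It requires all eigenvectors of both mean matrices with nonzero eigenvalues to have entries $O(n^{-1/2})$. This is incompatible with a sparse change.

**Proposition 2.** *Let $\Theta_l=V_l\Lambda_lV_l^\top$ for $l=1,2$, where $\Lambda_l$ is diagonal, $V_l$ has at most $K^*$ orthonormal columns, and $\|V_l\|_\infty\le C_0/\sqrt n$. If $\Theta_1-\Theta_2$ has fewer than $n/(C_0^2K^*)$ nonzero rows, then $\Theta_1=\Theta_2$.*

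The alternative in Theorem 2 of FLLS is therefore empty unless $s\asymp n$. In that range the statistics $Q([n],t)$ alone attain the optimal rate $\rho n$ for fixed $h$ (see Part III of the proof of Theorem 2), and they can be computed in time $O(n^2T)$.

For small $s$ our test is an exhaustive search. The next result indicates that some such cost is unavoidable. Reductions of this type go back to Ma and Wu (2015) and Hajek, Wu and Xu (2015).

**Proposition 3.** *Suppose that some integer $\tau$ with $\lfloor hT\rfloor\le\tau\le T/2$ satisfies $1/4\le\tau\rho\le1/2$. There is a randomized map, using $O(n^2T)$ biased coin flips, with two properties. It sends $G(n,1/2)$ to data from a point of $\mathcal N(\rho)$. It sends $G(n,1/2)$ with a clique planted on $s$ nodes to data from a point of $\mathcal A(\rho,s,1,h,\epsilon)$ with $\epsilon^2=\rho s^2/22$.*

The planted clique conjecture says that for $s\le n^{1/2-\varepsilon}$ no polynomial-time test separates these two graph models with constant advantage. If it holds, and $T$ is polynomial in $n$, then in the setting of Proposition 3 polynomial-time tests need a signal of order $\rho s^2$.

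## 5 Discussion

Three questions remain open. For unbounded rank or vanishing $h$, our bounds match only when the time span exceeds the minimum forced by (2) by the factor $\kappa/h$, which is at most of order $\log s$ for fixed $h$. The exact constant is not determined when $r\gtrsim\log(n/s)$, or when $T\rho s\asymp\log(n/s)$. Finally, Proposition 3 covers only one range of $T\rho$ and does not give the full boundary for polynomial-time tests.

## References

Barbier, J. and Macris, N. (2019). 0-1 phase transitions in sparse spiked matrix estimation. arXiv:1911.05030.

Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19, 2652–2688.

Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* 161, 781–815.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2342–2359.

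Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64, 1278–1302.

Enikeeva, F. and Klopp, O. (2021). Change-point detection in dynamic networks with missing links. arXiv:2106.14470.

Fan, Y., Liu, J., Lv, J. and Sun, A. (2025). MOSAIC: Minimax-optimal sparsity-adaptive inference for change points in dynamic networks. arXiv:2509.06303.

Ghoshdastidar, D., Gutzeit, M., Carpentier, A. and von Luxburg, U. (2020). Two-sample hypothesis testing for inhomogeneous random graphs. *Ann. Statist.* 48, 2208–2229.

Hajek, B., Wu, Y. and Xu, J. (2015). Computational lower bounds for community detection on random graphs. *Proc. Conference on Learning Theory*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Knight, P. and Chhor, J. (2026). Minimax optimal submatrix detection: Sharp non-asymptotic rates. arXiv:2605.09569.

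Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43, 1089–1116.

Oren-Loberman, M., Jerbi, D., Bendory, T. and Huleihel, W. (2026). Inhomogeneous submatrix detection. arXiv:2603.09602.

Perry, A., Wein, A. S. and Bandeira, A. S. (2020). Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 230–264.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51, 1586–1610.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal change point detection and localization in sparse dynamic networks. *Ann. Statist.* 49, 203–232.

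Yang, D., Ma, Z. and Buja, A. (2016). Rate optimal denoising of simultaneously sparse and low rank matrices. *J. Mach. Learn. Res.* 17(92), 1–27.

---

# Supplementary Material

## A Proofs of Theorems 1–2 and key lemmas

### A.1 Proof of Theorem 1

We bound the chi-square divergence between one null law and a mixture of alternatives. The dyadic prior on $\tau$ comes from Liu, Gao and Samworth (2021). The Bernoulli computation (A.5) is as in Lemma 1 of FLLS.

**The random factors.** Put $k=2\lfloor s/4\rfloor$ and $N=\lfloor n/(2k)\rfloor$. Then
$$
s/4\le k\le s/2,\qquad kN\ge n/4,\qquad \log(eN)\ge\ell/2. \tag{A.1}
$$
For an integer $1\le q\le k$, generate $U,V\in\mathbb R^{n\times q}$ as follows.

1. Split $[n]$ into halves $I$ and $\tilde I$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. In each half fix $k$ disjoint blocks of $N$ nodes, grouped into $k/2$ pairs.
2. Select one node uniformly from each block, independently.
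3. Draw independent uniform vectors $u_a,v_a\in\{\pm1\}^q$ for $a\le k/2$. The two nodes selected in the $a$th pair of $I$ receive the rows $u_a$ and $-u_a$ of $U$. Those in the $a$th pair of $\tilde I$ receive the rows $v_a$ and $-v_a$ of $V$. All other rows are zero.

Primes denote an independent copy. Let $H_a\in\{0,1,2\}$ count the blocks in the $a$th pair of $I$ where the two copies select the same node. Define $\tilde H_a$ likewise for $\tilde I$. The totals $H=\sum_aH_a$ and $\tilde H=\sum_a\tilde H_a$ are independent $\mathrm{Bin}(k,1/N)$ variables, and
$$
U^\top U'=\sum_aH_a\,u_au_a'^\top,\qquad V^\top V'=\sum_a\tilde H_a\,v_av_a'^\top. \tag{A.2}
$$
For $q=1$, set $z=U+V$ and define two unit vectors, both with entries at most $1/k$ in absolute value:
$$
d^{\rm full}=\tbinom{2k}2^{-1/2}\operatorname{vech}(zz^\top),\qquad d^{\rm bip}=k^{-1}\operatorname{vech}(UV^\top+VU^\top). \tag{A.3}
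$$

**Reduction to an exponential moment.** Let $f_\tau(t)=m_\tau^{-1/2}(\mathbb I\{t\le\tau\}-\tau/T)$. This is a unit vector in $\mathbb R^T$, and for $\tau\le\tau'$ we have $\langle f_\tau,f_{\tau'}\rangle=(o_\tau/o_{\tau'})^{1/2}\le(\tau/\tau')^{1/2}$.

Under the null law $\mathbb P_0$, all means equal a number $\theta_0$. Given $\tau$, $\mu>0$ and $d\in\mathbb R^\Omega$, consider the means
$$
\theta^{(t)}_\omega=\theta_0+\mu\sqrt{\theta_0(1-\theta_0)}\,f_\tau(t)\,d_\omega. \tag{A.4}
$$
Their jump is a multiple of $d$, with signal strength $\mu^2\theta_0(1-\theta_0)\|d\|^2$. Their likelihood ratio with respect to $\mathbb P_0$ is
$$
\mathcal L_{\tau,d}=\prod_{t,\omega}(1+W_{t,\omega}),\qquad W_{t,\omega}=\mu f_\tau(t)d_\omega\frac{x^{(t)}_\omega-\theta_0}{\sqrt{\theta_0(1-\theta_0)}} .
$$
Hence
$$
\mathbb E_0[\mathcal L_{\tau,d}\mathcal L_{\tau',d'}]=\prod_{t,\omega}\big\{1+\mu^2f_\tau(t)f_{\tau'}(t)d_\omega d'_\omega\big\}\le\exp\big\{\mu^2\langle f_\tau,f_{\tau'}\rangle\langle d,d'\rangle\big\}. \tag{A.5}
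$$

Take $\theta_0=\rho/2$ and $J=\lfloor\log_2(1/h)\rfloor$, and note that $L\le2\log(eJ)$. Draw $\tau$ uniformly from $\{2^j\lfloor hT\rfloor:0\le j<J\}$. Then $\tau\le T/2$ and $m_\tau\ge hT/4$. Independently, draw a direction $d$ of admissible rank and support with
$$
\|d\|\ge1,\qquad \|d\|_\infty^2\le C\kappa/s^2. \tag{A.6}
$$
If $\mu^2\le c\,hT\rho s^2/\kappa$ with $c$ small, the perturbation in (A.4) is at most $\theta_0/2$. The means then belong to $\mathcal A(\rho,s,r,h,\epsilon)$ with $\epsilon^2=\rho\mu^2/4$.

Let $\Phi=\mathbb E\exp(\mu^2\langle d,d'\rangle)$, which is at least $1$ by Jensen's inequality. By convexity, $\mathbb E\exp(x\mu^2\langle d,d'\rangle)\le1+x(\Phi-1)$ for $x\in[0,1]$. So by (A.5), the chi-square divergence of the mixture from $\mathbb P_0$ is at most
$$
J^{-2}\sum_{j,j'}2^{-|j-j'|/2}(\Phi-1)\le6(\Phi-1)/J .
$$
Put $\xi=(\eta-\alpha)^2/17$, and suppose that
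$$
\log\Phi\le\xi L/2. \tag{A.7}
$$
Then $\Phi-1\le(eJ)^\xi-1\le\xi eJ$, so the divergence is at most $(\eta-\alpha)^2$. The total variation distance is then at most $(\eta-\alpha)/2$, and therefore $\epsilon_*^2\ge\rho\mu^2/4$.

We have $R\le R_1+R_2+R_3+R_4$, where
$$
R_1=L,\quad R_2=s\ell,\quad R_3=\min\{rs,\ s\sqrt L\},\quad R_4=\min\{rs,\ s\sqrt{s\ell},\ n\sqrt L\}.
$$
It thus suffices to find, for each $i$, a prior that satisfies (A.6), and satisfies (A.7) whenever $\mu^2\le cR_i$ with $c$ small.

**Part I. The terms $R_1$ and $R_2$.** Take $d=d^{\rm full}$, which comes from a matrix of rank one. The same argument applies to $d^{\rm bip}$.

If $\mu^2\le cL$, then $\log\Phi\le\mu^2\le cL$.

If $\mu^2\le cs\ell$, apply Lemma 1 with $y_0=1$ and $b=\log(eN)/8$. Its condition holds because $4be^{2b}=\frac12(eN)^{1/4}\log(eN)\le N$, using $\log x\le\frac4{3e}x^{3/4}$. By (A.1), $kb\ge s\ell/64$. Hence $\Phi\le1+256c$.

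In both cases (A.7) holds for small $c$.

**Part II. A prior of rank $r$.** Let $s_0$ be a large constant. If $r=1$ or $s<s_0$, then $R_3,R_4\le s_0R_2$ and Part I suffices. Otherwise put $q=\min(\lfloor r/2\rfloor,k)$, so that $q\ge r/4$. Let $\mathcal G$ be the event
$$
\|V\|^2\le C_1k,\qquad \|UV^\top\|_\infty^2\le C_1q\kappa,\qquad \|UV^\top\|_F^2\ge qk^2/2 .
$$
We claim that $\mathbb P(\mathcal G)\ge e^{-\xi/8}$ when $C_1$ and $s_0$ are large.

- An $m\times q$ random sign matrix has norm at most $C(\sqrt m+\sqrt q+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). This handles the first inequality, since $q\le k$.
- We always have $\langle u_a,v_b\rangle^2\le q^2\le qr$. By Hoeffding's inequality, $\max_{a,b}\langle u_a,v_b\rangle^2>C_1q\log s$ has probability at most $2s^{2-C_1/2}$. This handles the second.
- We have $\|UV^\top\|_F^2=4\sum_{a,b}\langle u_a,v_b\rangle^2$. The summands are pairwise independent, with mean $q$ and variance at most $2q^2$. By Chebyshev's inequality, the third inequality fails with probability at most $32/k^2$.

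Let $d=\{2/(qk^2)\}^{1/2}\operatorname{vech}(UV^\top+VU^\top)$, with $(U,V)$ conditioned on $\mathcal G$. The matrix has rank at most $2q\le r$ and at most $2k\le s$ nonzero rows, and (A.6) holds. Since $U$ and $V$ have disjoint row supports,
$$
\mu^2\langle d,d'\rangle=\beta\,\langle U^\top U',V^\top V'\rangle,\qquad \beta=\frac{2\mu^2}{qk^2},
$$
where the inner product on the right is the Frobenius one. If $\mu^2\le crs$, then $\beta k\le32c$. For small $c$, Lemma 2 therefore gives
$$
\Phi\le e^{\xi/4}\,\mathbb E\exp(aH\tilde H/k),\qquad a=32\mu^4/k^3. \tag{A.8}
$$

**Part III. The terms $R_3$ and $R_4$.** Suppose $\mu^2\le cR_3$. Using $H,\tilde H\le k$ in (A.8), we get $\log\Phi\le\xi/4+ak\le\xi/4+512c^2L$.

Suppose $\mu^2\le cR_4$. By (A.1),
$$
a\le4096c^2\log(eN),\qquad \frac{4ak}{N^2}=\frac{128\mu^4}{(kN)^2}\le2048c^2L .
$$
Lemma 3 and (A.8) then give $\log\Phi\le\xi/4+Cc^2L$.

Since $L\ge1$, (A.7) holds in both cases for small $c$. This proves Theorem 1. ∎

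### A.2 Proof of Theorem 2

In this proof, constants may also depend on $\zeta$.

**Part I. Level.** Under the null, condition on the totals $A=(A_\omega)$. The times at which edge $\omega$ is present form a uniform subset of $[T]$ of size $A_\omega$, independently over $\omega$. By Hoeffding (1963, Theorem 4), a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. Hence
$$
\mathbb E[e^{\lambda\langle w,D\rangle}\mid A]\le e^{\Psi(\lambda)},\qquad \Psi(\lambda)=\sum_\omega A_\omega g_p(\lambda w_\omega).
$$
For $x>0$, the event $\{Z(w,t)>x\}$ is the union over $\lambda>0$ of the events $\{\langle w,D\rangle>(x+\Psi(\lambda))/\lambda\}$. Given $A$, these events are nested, and each has probability at most $e^{-x}$. So $\mathbb P\{Z(w,t)>x\}\le e^{-x}$. By the union bound, (4) occurs with probability at most
$$
\alpha\sum_S\pi_S\sum_{r'\ge1}2^{-r'-2}\sum_{j\in\mathbb Z}(|j|+2)^{-2}\le\alpha/2 .
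$$

Under the null, the variables $y^{(i)}_\omega$ with $i\le2t$ are independent and symmetric, with values in $\{0,\pm1\}$. Condition on all $a_\omega$, and on all $|y^{(i)}_\omega|$ with $t<i\le2t$. The numerator of $Q(S,t)$ is then a weighted sum of independent signs, and the squared weights sum to $\sum a_\omega^2\bar b_\omega$. Hoeffding's inequality gives $\mathbb P\{Q(S,t)>\sqrt{2x}\}\le e^{-x}$. Since $\sum_t\log_2^{-2}(T/t)\le\sum_{i\ge2}i^{-2}<1$, (5) occurs with probability at most $\alpha/2$.

**Part II. Power of the statistics $Z$.** Fix an alternative and put $\mu^2=m_\tau\|\delta\|^2/\rho$. Let $S$ be a set of $s$ nodes containing the nonzero rows of $\Delta$. Choose $j$ with $\log o_\tau\in[j\zeta,(j+1)\zeta)$, and put $t=t_j$ and $p=t/T$. Then $|j|\le1+\zeta^{-1}\log(2/h)$ and $\log(1/\pi_S)\le s\ell+s$. By Lemma 4, the threshold in (4) for $r'=r$ is at most
$$
s\ell+C(rs+L). \tag{A.9}
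$$

Let $\bar\theta_1,\bar\theta_2\in[0,\rho]^\Omega$ be the averages of $\theta^{(i)}$ over $i\le t$ and over $i>t$. Put $v=(\bar\theta_1-\bar\theta_2)/\rho$, so that $\|v\|_\infty\le1$. We have $\rho v=\delta(T-\tau)/(T-t)$ if $t\le\tau$, and $\rho v=\delta\tau/t$ otherwise. Therefore
$$
\nu^2:=m_t\rho\|v\|^2=e^{-|\log o_t-\log o_\tau|}\mu^2\ge e^{-\zeta}\mu^2 .
$$
Direct calculation gives
$$
\mathbb ED_\omega=m_t\rho v_\omega,\qquad \operatorname{Var}D_\omega\le m_t\rho,\qquad \operatorname{Var}A_\omega\le\mathbb EA_\omega\le T\rho .
$$

The exact constant rests on the inequality
$$
(\mathbb EA_\omega)\,g_p(v_\omega)\le\tfrac12m_t\rho v_\omega^2. \tag{A.10}
$$
To prove it, note that $g_p(0)=g_p'(0)=0$ and $1-p+pe^x\ge e^{px}$. Thus
$$
0\le g_p''(x)=\frac{p(1-p)e^x}{(1-p+pe^x)^2}\le p(1-p)e^{(1-2p)x}. \tag{A.11}
$$
If $v_\omega\ge0$, this gives $g_p(v_\omega)\le\frac12p(1-p)v_\omega^2e^{(1-p)v_\omega}$, while
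$$
\mathbb EA_\omega=T\{\bar\theta_{1,\omega}-(1-p)\rho v_\omega\}\le T\rho\, e^{-(1-p)v_\omega}.
$$
If $v_\omega<0$, it gives $g_p(v_\omega)\le\frac12p(1-p)v_\omega^2e^{p|v_\omega|}$, while
$$
\mathbb EA_\omega=T\{\bar\theta_{2,\omega}-p\rho|v_\omega|\}\le T\rho\, e^{-p|v_\omega|}.
$$
In each case the exponentials cancel, and (A.10) follows from $m_t=Tp(1-p)$.

By Lemma 4, there is $w\in\mathcal W(S,r)$ such that $\tilde v=\|v\|w$ satisfies $\|\tilde v-v\|\le\zeta\|v\|$ and $\|\tilde v\|_\infty\le1$. In particular $\|\tilde v\|\le2\|v\|$. Taking $\lambda=\|v\|$ gives
$$
Z(w,t)\ge F:=\sum_\omega\{\tilde v_\omega D_\omega-A_\omega g_p(\tilde v_\omega)\}.
$$
For $|x|\le1$, (A.11) yields $|g_p'(x)|\le3p(1-p)|x|$ and $0\le g_p(x)\le\frac32p(1-p)x^2$. Together with (A.10) and the Cauchy–Schwarz inequality, these bounds give
$$
\mathbb EF\ge m_t\rho\Big\{\langle\tilde v,v\rangle-\tfrac12\|v\|^2-3\|\tilde v-v\|(\|\tilde v\|+\|v\|)\Big\}\ge(\tfrac12-10\zeta)\nu^2,
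$$
$$
\operatorname{Var}F\le2\sum_\omega\big\{m_t\rho\tilde v_\omega^2+T\rho\, g_p(\tilde v_\omega)^2\big\}\le4m_t\rho\|\tilde v\|^2\le16\nu^2 .
$$
By Chebyshev's inequality, with probability at least $\eta$,
$$
Z(w,t)\ge(\tfrac12-10\zeta)\nu^2-\frac{4\nu}{\sqrt{1-\eta}}\ge(\tfrac12-11\zeta)\nu^2-\frac4{\zeta(1-\eta)}\ge(\tfrac12-12\zeta)\mu^2-C .
$$
For $\zeta\le1/50$ we have $(\frac12-12\zeta)(2+100\zeta)\ge1$. Comparing with (A.9), we find that $\psi$ has power at least $\eta$ when
$$
\mu^2\ge(2+100\zeta)s\ell+C(rs+L). \tag{A.12}
$$

**Part III. Power of the statistics $Q$.** Now let $t$ be the largest power of two with $2t\le\min(\tau,T-\tau)$. It exists because $\lfloor hT\rfloor\ge2$. We have $t\le T/4$, $t\ge m_\tau/4$ and $T/t\le8/h$. The variables $y^{(i)}_\omega$ with $i\le2t$ are independent, with mean $\delta_\omega$ and $\mathbb E(y^{(i)}_\omega)^2=\mathbb E|y^{(i)}_\omega|\le2\rho$.

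Let $S$ contain the nonzero rows of $\Delta$. Put $\sigma=|S|$ and $\nu^2=t\|\delta\|^2/\rho\ge\mu^2/4$. Write $Q(S,t)=Q_1/\sqrt{Q_2}$ for the numerator and denominator in its definition. By independence,
$$
\mathbb EQ_1=t\rho\nu^2,\qquad \operatorname{Var}Q_1\le4(t\rho)^2(\nu^2+\sigma^2),\qquad \mathbb EQ_2\le2(t\rho)^2(\nu^2+\sigma^2).
$$
Let $\Gamma=\nu^4/(\nu^2+\sigma^2)$, and suppose that $\Gamma\ge32/(1-\eta)$. By the inequalities of Chebyshev and Markov, with probability at least $\eta$ we have both $Q_1\ge t\rho\nu^2/2$ and $Q_2\le4(t\rho)^2(\nu^2+\sigma^2)/(1-\eta)$. On this event $Q_2>0$, because $Q_1>0$, and
$$
Q(S,t)\ge\tfrac14\sqrt{(1-\eta)\Gamma}.
$$
Write the threshold in (5) as $\sqrt{2x}$, where $x\ge1$. It follows that $\psi$ has power at least $\eta$ once $\mu^2\ge C(x+\sigma\sqrt x)$.

For $|S|=s$ we have $x\le C(s\ell+L)$, and for $S=[n]$ we have $x\le CL$. So each of the conditions
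$$
\mu^2\ge C\big(s\ell+L+s\sqrt{s\ell+L}\big),\qquad \mu^2\ge C\big(L+n\sqrt L\big)
$$
is sufficient. If $\mu^2\ge CR$ with a larger $C$, then one of these or (A.12) holds. This proves Theorem 2. ∎

### A.3 Proof of Corollary 1

Part (i) combines Theorems 1 and 2 with $\zeta=1/50$. In part (ii), $L\le\log(e+n)\lesssim s\ell$, so $R\asymp s\ell$. The upper bound follows from Theorem 2 and (2). Since $\epsilon_*$ is nonincreasing in $h$, the lower bound follows from Theorem 1 with $h=1/2$ and $\kappa\le r_0$. ∎

### A.4 Lemmas 1–4 and their proofs

Lemmas 1–3 use the notation of Section A.1.

**Lemma 1.** *Let $d,d'$ be independent copies of either vector in (A.3), and let $Y=\langle z,z'\rangle/(2k)$. Then $\langle d,d'\rangle\le Y^2$ and $|Y|\le(H+\tilde H)/(2k)\le 1$. If $b,y_0>0$ satisfy $4be^{2by_0}\le N$ and $\mu^2\le kb/2$, then*
$$
\mathbb E\big[e^{\mu^2Y^2}\mathbb I\{|Y|\le y_0\}\big]\le1+\frac{4\mu^2}{kb}.
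$$

*Proof.* Put $G=\langle z,z'\rangle$. By (A.2), $|G|\le H+\tilde H\le2k$. For the bipartite direction, $\langle d,d'\rangle=(U^\top U')(V^\top V')/k^2\le G^2/(4k^2)$. For the full direction, $H+\tilde H\ge G^2/(2k)$ gives
$$
\langle d,d'\rangle=\frac{G^2-H-\tilde H}{2k(2k-1)}\le\frac{G^2}{4k^2}.
$$

By (A.2) again, $G$ is a sum of $k$ independent symmetric variables. Each is bounded by $2$ and is nonzero with probability at most $2/N$. So for $x\ge0$,
$$
\mathbb Ee^{xG}\le\exp\{2k(\cosh2x-1)/N\}\le\exp(4kx^2e^{2x}/N).
$$
For $0<y\le y_0$, the Chernoff bound with $x=by$ gives $\mathbb P(|Y|\ge y)\le2e^{-kby^2}$. The expectation in the lemma is therefore at most
$$
1+\int_0^{y_0^2}2\mu^2e^{(\mu^2-kb)u}\,du\le1+\frac{4\mu^2}{kb}. \qquad ∎
$$

**Lemma 2.** *If $C_1\ge1$ and $0<\beta k\le1/(4C_1)$, then*
$$
\mathbb E\Big[e^{\beta\langle U^\top U',\,V^\top V'\rangle}\,\mathbb I\{\|V\|^2\vee\|V'\|^2\le C_1k\}\Big]\le\mathbb E\exp(8\beta^2q^2H\tilde H).
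$$

*Proof.* Let $\varepsilon$ be a uniform sign vector, $g$ an independent standard Gaussian vector, and $M$ a fixed matrix. For $\gamma\ge0$ with $\gamma\|M\|^2\le1/4$,
$$
\mathbb Ee^{\gamma\|M\varepsilon\|^2}=\mathbb Ee^{\sqrt{2\gamma}\,g^\top M\varepsilon}\le\mathbb Ee^{\gamma\|M^\top g\|^2}=\det(\mathrm{Id}-2\gamma MM^\top)^{-1/2}\le e^{2\gamma\|M\|_F^2}. \tag{A.13}
$$

Condition on the selected nodes. First fix $V$ and $V'$ satisfying the norm bounds, and let $B=V^\top V'$, so that $\|B\|\le C_1k$. Averaging over $u_a$ and then applying (A.13) to $u_a'$ gives
$$
\mathbb E\exp(\beta H_au_a^\top Bu_a')\le\mathbb E\exp\big(\tfrac12\beta^2H_a^2\|Bu_a'\|^2\big)\le\exp(\beta^2H_a^2\|B\|_F^2).
$$
Since $\sum_aH_a^2\le2H$, the product over $a$ is at most $\exp(\gamma\|B\|_F^2)$ with $\gamma=2\beta^2H$.

Next keep $V$ fixed, drop the constraint on $V'$, and average over the $v_a'$. Let $M$ be the $q\times(k/2)$ matrix with columns $\tilde H_av_a$. By (A.2), the $q$ columns of $B$ are independent copies of $M\varepsilon$. Also,
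$$
\|M\|^2\le2\|V\|^2\le2C_1k,\qquad \|M\|_F^2\le2q\tilde H .
$$
Thus $\gamma\|M\|^2\le4C_1\beta^2k^2\le1/4$. Applying (A.13) to each column gives $\mathbb Ee^{\gamma\|B\|_F^2}\le\exp(4\gamma q^2\tilde H)$. Averaging over the selected nodes completes the proof. ∎

**Lemma 3.** *If $0<a\le\varepsilon\log(eN)$ and $\varepsilon\le1/20$, then*
$$
\mathbb E\exp(aH\tilde H/k)\le\exp(4ak/N^2)+15\varepsilon .
$$

*Proof.* The assumptions give $a/N\le\varepsilon$ and $e^a-1\le\varepsilon eN\le N$. Averaging over $\tilde H$ bounds the left side by $\mathbb Ee^{\phi(H)}$, where $\phi(j)=(k/N)(e^{aj/k}-1)$.

If $j\le k/a$, then $\phi(j)\le2aj/N$. These values contribute at most
$$
\mathbb Ee^{2aH/N}\le\exp\{(k/N)(e^{2a/N}-1)\}\le\exp(4ak/N^2).
$$
If $k/a<j\le k$, convexity gives $\phi(j)\le j(e^a-1)/N\le j$. Moreover $\mathbb P(H=j)\le\{ek/(jN)\}^j\le(e\varepsilon)^j$. These values contribute at most $\sum_{j\ge1}(e^2\varepsilon)^j\le15\varepsilon$. ∎

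**Lemma 4.** *For each $S$, $r$ and $\zeta\in(0,1)$, there is a finite set $\mathcal W(S,r)\subset\mathbb R^\Omega$ with $\log|\mathcal W(S,r)|\le C(\zeta)\,r|S|$ and the following property. Let $d=\operatorname{vech}(\Delta)$ be a unit vector, where $\Delta$ is symmetric, vanishes outside $S\times S$, and has rank at most $r$. Then some $w\in\mathcal W(S,r)$ satisfies $\|w-d\|\le\zeta$ and $\|w\|_\infty\le\|d\|_\infty$.*

*Proof.* The diagonal of $\Delta$ may be large, so we first remove it. Color the nodes of $S$ independently and uniformly with $m=\lceil64/\zeta^2\rceil$ colors. The expected sum of $d_\omega^2$ over monochromatic pairs is $1/m$. Fix a coloring for which the sum is at most $1/m$.

Let $\Delta'$ be $\Delta$ with its $m$ monochromatic diagonal blocks set to zero. It has zero diagonal and rank at most $(m+1)r$. The unit vector $d'=\operatorname{vech}(\Delta')/\|\operatorname{vech}(\Delta')\|$ satisfies $\|d'-d\|\le2m^{-1/2}\le\zeta/4$. It comes from a matrix with Frobenius norm $\sqrt2$.

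By Candès and Plan (2011, Lemma 3.1), the $|S|\times|S|$ matrices with unit Frobenius norm and rank at most $r_1$ have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2|S|+1)r_1}$. Take $r_1=(m+1)r$ and $\varepsilon=\zeta/8$, and map each net point $M$ to $\sqrt2\operatorname{vech}(M)$. The closed balls of radius $\zeta/2$ around these points cover every $d$ in the statement.

In each ball choose a point that minimizes $\|\cdot\|_\infty$, and let $\mathcal W(S,r)$ be the set of chosen points. The point chosen in a ball containing $d$ has both required properties. ∎

## B Proof of Theorem 3

Under the assumptions, $\ell\sim\log(n/s)$ and $rs+L=o(s\ell)$. If $\gamma>2+100\zeta$, the second condition of Theorem 2 therefore holds for large $n$, for every fixed $\eta<1$. This proves (ii).

For (i) we truncate the likelihood ratio, a device used for Gaussian models by Butucea and Ingster (2013) and Perry, Wein and Bandeira (2020). Fix $\varepsilon\in(0,1)$ with $2(1-\varepsilon)^2>\gamma$. In (A.4) take
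$$
\tau=\lfloor T/2\rfloor,\qquad \theta_0=(1-\varepsilon)\rho,\qquad \mu^2=4(1-\varepsilon)k\log N,
$$
and $d=d^{\rm full}$. The same argument applies to $d^{\rm bip}$.

Since $2k\sim s$, $\log N\sim\log(n/s)$ and $\rho\to0$, the signal strength exceeds $\gamma\rho s\log(n/s)$ for large $n$. Moreover, $|W_{t,\omega}|\le\iota$ for all values of the data, where
$$
\iota^2=\frac{\mu^2}{k^2m_\tau\theta_0(1-\theta_0)}=O\Big(\frac{\log(n/s)}{T\rho s}\Big)\to0 .
$$
The means differ from $\theta_0$ by at most $\iota\theta_0$, so they lie in $[0,\rho]$ for large $n$. The prior is thus supported on the alternative. Write $\mathcal L_d=\mathcal L_{\tau,d}$, and note that $\sum_{t,\omega}\mathbb E_0W_{t,\omega}^2=\mu^2\to\infty$.

**Part I. Truncation.** Let $\mathbb P_d$ be the law with likelihood ratio $\mathcal L_d$. For each factor $1+W$,
$$
\mathbb E_d\log(1+W)=\mathbb E_0[(1+W)\log(1+W)]=\{\tfrac12+O(\iota)\}\mathbb E_0W^2,
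$$
and $\mathbb E_d\log^2(1+W)\le2\mathbb E_0W^2$ for large $n$. So under $\mathbb P_d$, $\log\mathcal L_d$ has mean $\{\frac12+O(\iota)\}\mu^2$ and variance at most $2\mu^2$. Hence there is a sequence $\varepsilon_n\to0$ such that the events
$$
\mathcal E_d=\{\log\mathcal L_d\le(\tfrac12+\varepsilon_n)\mu^2\}
$$
satisfy $\mathbb P_d(\mathcal E_d)\to1$ uniformly in $d$.

Let $\bar{\mathcal L}$ and $\tilde{\mathcal L}$ be the prior averages of $\mathcal L_d$ and of $\mathcal L_d\mathbb I(\mathcal E_d)$. Then $\tilde{\mathcal L}\le\bar{\mathcal L}$ and $\mathbb E_0\tilde{\mathcal L}\to1$. The second moment $\mathbb E_0\tilde{\mathcal L}^2$ is the prior average of
$$
M(d,d')=\mathbb E_0[\mathcal L_d\mathcal L_{d'}\mathbb I(\mathcal E_d\cap\mathcal E_{d'})].
$$
Fix $y_0\in(0,1/32]$, and let $Y$ be as in Lemma 1.

**Part II. Small overlap.** By (A.5) and Lemma 1, $M(d,d')\le e^{\mu^2Y^2}$. Take $b=\log N/(4y_0)$. Then $\mu^2\le kb/2$, and $4be^{2by_0}=y_0^{-1}\sqrt N\log N\le N$ for large $n$. By Lemma 1, the pairs with $|Y|\le y_0$ contribute at most $1+64y_0$.

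**Part III. Large overlap.** Uniformly in $\lambda\in[0,1]$ and $|x|,|y|\le\iota$,
$$
(1+x)^\lambda(1+y)^\lambda=1+\lambda(x+y)-\tfrac12\lambda(1-\lambda)(x^2+y^2)+\lambda^2xy+O\{\iota(x^2+y^2)\}.
$$
Taking expectations factor by factor gives
$$
\mathbb E_0[\mathcal L_d^\lambda\mathcal L_{d'}^\lambda]\le\exp\big[\mu^2\{-\lambda(1-\lambda)+\lambda^2\langle d,d'\rangle+O(\iota)\}\big].
$$
On $\mathcal E_d\cap\mathcal E_{d'}$ we have $(\mathcal L_d\mathcal L_{d'})^{1-\lambda}\le\exp\{(1-\lambda+2\varepsilon_n)\mu^2\}$. Since $\langle d,d'\rangle\le Y^2$, it follows that, uniformly in $\lambda$, $d$ and $d'$,
$$
M(d,d')\le\exp\big[\mu^2\{(1-\lambda)^2+\lambda^2Y^2+o(1)\}\big].
$$
With $\lambda=1/(1+Y^2)$,
$$
(1-\lambda)^2+\lambda^2Y^2=\frac{Y^2}{1+Y^2}\le\frac{|Y|}2\le\frac{H+\tilde H}{4k}.
$$
Therefore $M(d,d')\le N^{(1-\varepsilon)(H+\tilde H)+o(k)}$. The variable $H+\tilde H$ is $\mathrm{Bin}(2k,1/N)$, and it exceeds $2ky_0$ when $|Y|>y_0$. The pairs with $|Y|>y_0$ thus contribute at most
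$$
\sum_{j>2ky_0}\binom{2k}jN^{-\varepsilon j+o(k)}\le\big(4N^{-2\varepsilon y_0+o(1)}\big)^k\to0 .
$$

Since $y_0$ can be arbitrarily small, $\limsup\mathbb E_0\tilde{\mathcal L}^2\le1$. Hence $\mathbb E_0(\tilde{\mathcal L}-1)^2\to0$. Also $\mathbb E_0(\bar{\mathcal L}-\tilde{\mathcal L})\to0$, so $\mathbb E_0|\bar{\mathcal L}-1|\to0$. The total variation distance between the mixture and $\mathbb P_0$ tends to zero, which proves (i). ∎

## C Proofs of Propositions 1–3

### C.1 Proof of Proposition 1

The upper bounds hold because the spaces of FLLS are contained in ours with $r=2K^*\wedge s$.

For the lower bounds, use $d^{\rm bip}$ and $\tau=\lfloor T/2\rfloor$ in Part I of Section A.1 and in Section B. In both cases $\mu^2\asymp s\ell$. Set the means of all pairs inside $I$ or inside $\tilde I$ to zero, under both hypotheses. Since $d^{\rm bip}$ vanishes on these pairs, the likelihood ratios do not change.

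The null mean matrix is now $\Theta_0=\theta_0(\mathbf 1_I\mathbf 1_{\tilde I}^\top+\mathbf 1_{\tilde I}\mathbf 1_I^\top)$. The alternative mean matrices are
$$
\Theta_l=\Theta_0+c_l(UV^\top+VU^\top),\qquad |c_l|\le\theta_0/2,\qquad k|c_l|\asymp\mu\sqrt{\rho/T}.
$$
All have zero diagonal and rank at most $4$.

The paired signs make $\mathbf 1_I$, $\mathbf 1_{\tilde I}$, $U$ and $V$ mutually orthogonal. So $\Theta_0$ and $\Theta_l$ share the eigenvalues $\pm\theta_0(|I||\tilde I|)^{1/2}$, whose eigenvectors have entries $O(n^{-1/2})$. The only other nonzero eigenvalues of $\Theta_l$ are $\pm kc_l$, whose eigenvectors have entries $O(s^{-1/2})$.

The larger modulus is at least twice the smaller. The larger is of order $\rho n\gtrsim\sqrt{n\rho/T}$, and the smaller is $\gtrsim\sqrt{\rho s/T}$. These are the requirements in Section 2.1 of FLLS. ∎

### C.2 Proof of Proposition 2

Let $S$ index the nonzero rows of $\Theta_1-\Theta_2$. By symmetry, the two matrices agree outside $S\times S$. Let $B$ be their common $S^c\times S^c$ block and $E$ their common $S\times S^c$ block.

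The rows of $V_l$ in $S$ satisfy $\|V_{l,S}\|^2\le|S|K^*C_0^2/n<1$. Hence $V_{l,S^c}^\top V_{l,S^c}=\mathrm{Id}-V_{l,S}^\top V_{l,S}$ is invertible, and $V_{l,S}=G_lV_{l,S^c}$ for some matrix $G_l$. It follows that $E=G_lB$, and that the $S\times S$ block of $\Theta_l$ is $G_lBG_l^\top$. Finally,
$$
G_1BG_1^\top=G_1E^\top=G_1BG_2^\top=EG_2^\top=G_2BG_2^\top .
$$
So the two matrices also agree on $S\times S$. ∎

### C.3 Proof of Proposition 3

Let $P$ be the law of $\tau$ independent $\mathrm{Bernoulli}(\rho)$ variables, and let $P_0$ be the point mass at the zero vector. Since $P(\{0\})\ge1-\tau\rho\ge1/2$, the measure $2P-P_0$ is a probability measure. It can be sampled one coordinate at a time with $\tau$ coin flips.

Independently for each pair $\omega$, draw $(x^{(t)}_\omega)_{t\le\tau}$ from $P_0$ if $\omega$ is an edge of the input graph, and from $2P-P_0$ otherwise. For $t>\tau$, draw independent $\mathrm{Bernoulli}(\rho)$ entries.

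A pair that is an edge with probability $1/2$ receives the law $P$. A pair inside the planted clique $S$ receives $P_0$. So $G(n,1/2)$ is sent to the null with all means equal to $\rho$. The planted model is sent to the alternative with $\Delta=-\rho\mathbf 1_S\mathbf 1_S^\top$, whose signal strength is
$$
m_\tau\binom s2\rho^2\ge\frac\tau2\cdot\frac{3s^2}8\rho^2\ge\frac{\rho s^2}{22}. \qquad ∎
$$
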